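# Turkeys Without the Trimmings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Belot has shown that computable Bayesians can imitate any computable method of extrapolating binary data, but that imitating the powerful methods costs them both confidence in their predictions and certainty that the data are computable. This note gives a simpler proof of that result, at full strength. It needs no diagonal construction of real thresholds, no dense families of atoms, and no self-reference. Both of the priors required come from a single mixture formula. As a supplement, the four questions left open in Belot's summary tables are answered, each in the affirmative and so contrary to his conjecture.

## 1. Introduction

Suppose that a machine watches a computable sequence of bits go by and tries to call each bit in advance. It might consult the first surviving entry on a list of hypotheses. It might conditionalize a prior and name the likelier bit. Or it might run some other program, which need not halt on every input. How much does it lose by confining itself to one of the first two methods?

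The question descends from Putnam (1963). Bārzdiņš (1972) determined what can be learned by machines that always halt, and Podnieks (1974, 1975) studied those that need not. Fortnow *et al.* (1998) measured learnable classes by effective Baire category, an approach continued in Belot (2020). In "Mechanical Turkeys" (Belot 2024b, henceforth MT), Belot extends the analysis to Bayesians. His main theorem is spread over several propositions. In terms defined below, it is the conjunction of four claims.

**(A) Generality.** Every extrapolator is exactly imitated by some computable prior (MT, Proposition 11).

**(B) The price in confidence.** Confident computable priors, total extrapolators, and learners by enumeration can each learn exactly the effectively countable classes. Learning with a margin already forces effective countability. Confident learning with redaction rate below one-half forces effective meagreness (MT, §5 and Propositions 3, 9, 10, and 12).

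**(C) The price in background knowledge.** A computable prior that gives probability one to a countable set learns only an effectively meagre class, even diffidently (MT, Proposition 13).

**(D) The prices are real.** Some class that is not effectively meagre can be learned by an extrapolator (MT, Example 1 and Proposition 5).

The proofs in MT are individually short, but they rest on auxiliary constructions that can be dropped.

- For (B), MT diagonalizes against all of a prior's conditional probabilities to obtain a real threshold that none of them equals, following Belot (2024a). It also pads lists of hypotheses to make them dense. Below, one rounding rule and one cycle of implications suffice.
- For (C), MT argues that the atoms of the prior are dense and that each is learned. Below, it suffices that a fair coin gives probability zero to countable sets.
- For (D), MT uses the Recursion Theorem. Below, one player of a game just announces the index of the other's strategy.
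- For (A), MT builds a prior by stages of approximation. Below, the mixture formula already used for (B) does the job.

The devices substituted are familiar ones, and their sources are noted as they appear. Sections 2–4 prove (A)–(D) from the definitions. Section 5, which is not needed for that purpose, settles the open questions.

## 2. Framework

### 2.1 *Strings and Machines*

Strings are finite, sequences are infinite, and both are binary. The length of a string $\sigma$ is $|\sigma|$, and each string counts as an extension of itself. A sequence $S$ has bits $S(1), S(2),\ldots$, the first $n$ of which form the string $S{\restriction}n$. A *class* is a set of computable sequences. It is *dense* if every string begins one of its members.

Fix a standard list $M_0,M_1,\ldots$ of the Turing machines. Sequences $S_1,S_2,\ldots$ are *uniformly computable* if $(k,n)\mapsto S_k(n)$ is computable.

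### 2.2 *Small Classes*

A class is *effectively countable* if all of its members appear on some uniformly computable list.

In the Banach–Mazur game for a class $\mathcal A$, Players 1 and 2 take turns appending non-empty strings to the position, which is initially empty. Player 1 moves first. Player 2 wins if the resulting sequence lies outside $\mathcal A$. The class is *effectively meagre* if Player 2 has a computable winning strategy.

### 2.3 *Learners*

**Definition 1.** An *extrapolator* is a machine computing a partial function from strings to bits. It is *silent* on strings where it gives no output, and *total* if it is never silent.

**Definition 2.** Let $\mathcal M$ be an extrapolator that is silent on only finitely many initial segments of $S$. Let $F(n)$ count the $k<n$ for which $\mathcal M$, given $S{\restriction}k$, fails to output $S(k+1)$. Then $\mathcal M$

- *learns* $S$ if $F$ is bounded;
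- *weakly learns* $S$ if $F(n)/n\to0$;
- *better-than-random learns* $S$ if $\limsup F(n)/n<1/2$.

To learn a class, in any sense, is to learn each of its members in that sense.

**Definition 3.** The *learner by enumeration* based on a uniformly computable list is the extrapolator that, given $\sigma$, searches for the first entry beginning with $\sigma$ and outputs that entry's next bit.

## 3. Learning by Partial and Total Machines

The first proposition is (D).

**Proposition 1** (Fortnow *et al.* 1998). Some extrapolator learns a class that is not effectively meagre.

*Proof.* In *game $e$*, Player 1 plays $0^e1$ in the first round and $0^j$ in each later round $j$, while $M_e$ supplies the moves of Player 2. If $M_e$ always supplies a legal move, the game yields a computable sequence $P_e$. Let $\mathcal P$ be the class of these sequences.

Any computable strategy for Player 2 is computed by some $M_e$, and it loses game $e$ when that game is played for $\mathcal P$. So $\mathcal P$ is not effectively meagre.

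To learn $\mathcal P$, output 0 until a 1 appears. Thereafter, given a string $\sigma$ beginning with $0^e1$, simulate game $e$ until bit $|\sigma|+1$ has been played, and output that bit. □

Writing an adversary's index at the front of the sequence that defeats it is a standard device. Kalociński and Steifer (2025), for instance, use it against total learners.

**Proposition 2** (Belot 2020). Any class that a total extrapolator better-than-random learns is effectively meagre.

*Proof.* Facing a position of length $n$, Player 2 appends $n$ bits, each contradicting the extrapolator's prediction. On the resulting sequence, $F(2n)\ge n$ for infinitely many $n$. □

## 4. Bayesian Learning

### 4.1 *Mixing and Rounding*

For a probability measure $\mu$ on sequences, $\mu(\sigma)$ is the probability of beginning with $\sigma$. Throughout, a *prior* is a probability measure for which $\mu(\sigma)$ is always positive and can be computed from $\sigma$ to any desired accuracy. The conditional probabilities $\mu(b\mid\sigma)=\mu(\sigma b)/\mu(\sigma)$ are then computable in the same sense. A prior is *discrete* if it gives probability one to a countable set.

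Let $\mathcal M_\mu$ be the extrapolator that, given $\sigma$, computes better and better approximations until it finds a bit $b$ with $\mu(b\mid\sigma)>1/2$, and then outputs $b$. It is silent exactly when the two bits are equally likely. (This is the $\mathcal M^{.5}_\mu$ of MT.)

**Definition 4.** For a prior $\mu$ and a sequence $S$, put $p_n=\mu(S(n+1)\mid S{\restriction}n)$. Then $\mu$ learns $S$

- *confidently* if $p_n\to1$;
- *confidently with redaction rate below one-half* if $p_n\to1$ as $n$ runs through the complement of some set of density less than $1/2$;
- *with a margin* if $\liminf p_n>1/2$;
- *diffidently* if $\mathcal M_\mu$ learns $S$.

Likewise, $\mu$ *diffidently weakly learns* $S$ if $\mathcal M_\mu$ weakly learns $S$.

The margin may vary with $S$, so the hypothesis of MT's Proposition 12 is a special case of learning with a margin.

Two standard operations will be used.¹

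*Mixing.* Let $\nu_0,\nu_1,\ldots$ be probability measures such that $\nu_k(\sigma)$ is a rational computable from $k$ and $\sigma$, and $\nu_0(\sigma)$ is always positive. Their *mixture*
$$\mu=\sum_{k\ge0}2^{-k-1}\nu_k$$
is a prior, since the first $m$ terms give $\mu(\sigma)$ to within $2^{-m}$.

*Rounding.* For a prior $\mu$, let $\mathcal R_\mu$ be the extrapolator that, given $\sigma$, computes a rational $q$ within $2^{-|\sigma|}$ of $\mu(0\mid\sigma)$, and outputs 0 if $q>1/2$ and 1 otherwise. It is total, and for either bit $b$,
$$\mu(b\mid\sigma)>\tfrac12+2^{-|\sigma|}\quad\Longrightarrow\quad\mathcal R_\mu(\sigma)=b.\tag{$*$}$$

> ¹ Prediction by mixtures of computable measures goes back to Solomonoff (1964). Deciding by a rational approximation is routine in computable analysis. Kalociński and Steifer (2025) use a similar approximate vote to make a randomized learner total and deterministic.

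### 4.2 *Confidence*

The next proposition and its corollary give (B). The equivalence of (i) and (iv), and the argument from (iv) to (i), are due to Bārzdiņš.

**Proposition 3** (Bārzdiņš 1972, Belot 2024b). For any class $\mathcal A$, the following are equivalent.

(i) $\mathcal A$ is effectively countable.

(ii) Some prior learns $\mathcal A$ confidently.

(iii) Some prior learns $\mathcal A$ with a margin.

(iv) Some total extrapolator learns $\mathcal A$.

(v) Some learner by enumeration learns $\mathcal A$.

*Proof.* (i)⇒(ii). Let $S_1,S_2,\ldots$ be a uniformly computable list covering $\mathcal A$. Let $\nu_0$ be the fair-coin measure, let $\nu_k$ be the point mass at $S_k$ for $k\geq1$, and let $\mu$ be their mixture. As $n$ grows, $\mu(S_k{\restriction}n)$ is non-increasing and at least $2^{-k-1}$, so it has a positive limit. The ratios $p_n$ of its consecutive values therefore tend to 1.

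(ii)⇒(iii) is immediate, and (iii)⇒(iv) follows from $(*)$.

(iv)⇒(i). Continue each string forever by repeatedly appending the extrapolator's prediction. This gives a uniformly computable list. Any sequence learned is on the list, as the continuation of an initial segment that reaches past the last error.

(i)⇔(v). A learner by enumeration learns exactly the entries on its list. On the $k$th entry it is never silent, and each error eliminates one of the $k-1$ earlier entries. Conversely, if it is right about $S$ from some point on, then the entry in use at that point is never eliminated, and so equals $S$. □

**Corollary 1** (Belot 2024b). If a prior $\mu$ learns a class confidently with redaction rate below one-half, then the class is effectively meagre.

*Proof.* By $(*)$, on each member of the class $\mathcal R_\mu$ errs only finitely often outside the redacted set. So Proposition 2 applies. □

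By Propositions 1 and 2, the learnable class $\mathcal P$ fails (iv). It therefore fails all five conditions.

### 4.3 *Diffidence*

Next comes (A). The idea of letting slower computations have less influence on the odds is Belot's. Mixing implements it automatically.

**Proposition 4** (Belot 2024b). For every extrapolator $\mathcal M$ there is a prior $\mu$ such that $\mathcal M_\mu$ and $\mathcal M$ compute the same partial function.

*Proof.* Let $\nu_t$ generate bits as follows. Run $\mathcal M$ for $t$ steps on the bits so far. If it answers, follow its answer with probability $2/3$. Otherwise toss a fair coin. Each $\nu_t(\sigma)$ is a positive rational computable from $t$ and $\sigma$, so the mixture $\mu$ is a prior, and
$$\mu(\sigma0)-\mu(\sigma1)=\sum_{t\ge0}2^{-t-1}\bigl(\nu_t(\sigma0)-\nu_t(\sigma1)\bigr).$$
The terms are zero until $t$ is large enough for $\mathcal M$ to answer on $\sigma$. From then on they are all positive if the answer is 0 and all negative if it is 1. So the sum is positive, negative, or zero according as $\mathcal M$ outputs 0, outputs 1, or is silent. □

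For (C), call $\mu$ *fair beyond* $\sigma$ if $\mu(0\mid\tau)=1/2$ for every extension $\tau$ of $\sigma$.

**Proposition 5.** Either a prior is fair beyond some string, or the class that it learns diffidently is effectively meagre.

*Proof.* If $\mu$ is fair beyond no string, then every position has an extension on which $\mathcal M_\mu$ gives an output. Player 2 finds one by dovetailing, moves to it, and appends the opposite of that output. Then $\mathcal M_\mu$ errs infinitely often on the resulting sequence.² □

> ² This is the strategy used in MT's Proposition 2. A similar search appears in Sterkenburg (2019) and in Sterkenburg (2026, Theorem 6). The saving lies in how the search is shown to terminate for discrete priors.

**Corollary 2** (Belot 2024b). The class that a discrete prior learns diffidently is effectively meagre.

*Proof.* If $\mu$ is fair beyond $\sigma$, then each single sequence beginning with $\sigma$ has probability zero. So every countable set has probability at most $1-\mu(\sigma)<1$, and $\mu$ is not discrete. □

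This completes the proof of (A)–(D).

**Remark 1.** Proposition 5 gives more than (C). A prior that diffidently learns a class that is not effectively meagre is, on the sequences beginning with some $\sigma$, a positive multiple of the fair-coin measure. So it cannot give probability one to any Lebesgue nullset, countable or not.

**Remark 2.** MT's Corollary 4 illustrates (C) with a particular class, the *self-describing* sequences: those that, for some $e$, begin with $0^e1$ and are computed by $M_e$. To recover that illustration, use the argument of Fortnow *et al.* (1998). Given a computable strategy for Player 2, let $S_k$ be the outcome when Player 1 always plays $0^k1$. Kleene's Recursion Theorem says that for any uniformly computable list, such as this one, some $S_e$ is computed by $M_e$. So the self-describing sequences are not effectively meagre. By Corollary 2, no prior that gives probability one to the computable sequences diffidently learns them all.

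The limits that MT places on learning dense classes also follow at once.

**Corollary 3** (Podnieks 1974, Belot 2024b). A dense class is effectively meagre if it is learned by an extrapolator, or better-than-random learned by a learner by enumeration. So the class of all computable sequences is learned in neither way.

*Proof.* A learner that succeeds on a dense class cannot be silent on all extensions of any string. In the first case, apply Propositions 4 and 5. In the second, silence on a string would imply silence on all of its extensions, so the learner is total and Proposition 2 applies. Finally, the class of all computable sequences is dense and includes $\mathcal P$. □

## 5. Weak Learning

MT leaves four questions open. Can a discrete prior diffidently weakly learn every computable sequence? Can it do so for some class that is not effectively meagre? Can a learner by enumeration weakly learn such a class? Can it better-than-random learn one? The answers to the first two use a classical result, reproduced here with essentially the proof given in MT.

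**Proposition 6** (Podnieks 1975). Some extrapolator weakly learns every computable sequence.

*Proof.* Given $\sigma$, dovetail the machines of index at most $\sqrt{|\sigma|}$ until one is found that computes the bits of $\sigma$ and one further bit. Output that bit. On a sequence computed by $M_e$, this extrapolator is silent at most $e^2$ times. Each false prediction permanently disqualifies the machine that supplied it. So $F(n)\le e^2+\sqrt n+1$. □

Weak learning survives if predictions are overruled at the cost of sparse errors, as in Belot (2020, Proposition 3.7). That leaves enough room to make a prior discrete.

**Proposition 7.** For every extrapolator $\mathcal M$, some discrete prior diffidently weakly learns every sequence that $\mathcal M$ weakly learns. In particular, some discrete prior diffidently weakly learns every computable sequence.

*Proof.* Take $\mu$ as in Proposition 4. Divide the positive integers into the blocks $\{1\}$, $\{2,3\}$, $\{4,\ldots,7\}$, and so on. Call an $n$-bit string *quiet* if it has no 1 at any place in the block containing $n+1$. Put
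$$\nu(1\mid\sigma)=\begin{cases}2^{-|\sigma|-2}&\text{if $\sigma$ is quiet,}\\ \mu(1\mid\sigma)&\text{otherwise.}\end{cases}$$
These numbers are uniformly computable and lie strictly between 0 and 1, so they determine a prior $\nu$.

The event that bit $n+1$ is the first 1 in its block has $\nu$-probability at most $2^{-n-2}$. By the Borel–Cantelli lemma, almost surely only finitely many of these events occur. So $\nu$ gives probability one to the countable set of sequences with finitely many 1's.

The extrapolator $\mathcal M_\nu$ outputs 0 on quiet strings and agrees with $\mathcal M$ on all others. So it is silent only where $\mathcal M$ is, and it fails only where $\mathcal M$ does or at the first 1 in a block. That makes at most $1+\log_2n$ extra failures on the first $n$ bits. The last claim now follows from Proposition 6. □

**Proposition 8.** Some learner by enumeration weakly learns $\mathcal P$, and hence better-than-random learns it.

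*Proof.* Dovetail all the games of Proposition 1. Whenever Player 1 completes a move in one of them, reaching a position $\pi$, add $\pi000\ldots$ to the list of hypotheses. Every game contributes at least one entry, so this is an infinite, uniformly computable list.

Suppose that $P_e$ is defined. Fix $n\geq1$ and put $j=\lceil\sqrt{2n}\,\rceil$. After Player 1's $j$th move the position has length at least $1+2+\cdots+j\ge n$. So the $j$th entry contributed by game $e$ agrees with $P_e$ on the first $n$ bits. As $n$ is arbitrary, the learner is never silent on $P_e$.

Once $0^e1$ has been seen, all entries from other games are eliminated. So in predicting the rest of the first $n$ bits, the learner uses only the first $j$ entries from game $e$. Each error eliminates one of these. Hence $F(n)\le e+1+\lceil\sqrt{2n}\,\rceil$. □

## 6. Taking Stock

Every entry in MT's two summary tables has now been established. In each cell below, the first answer says whether some learner of the given kind succeeds on all computable sequences. The second says whether one succeeds on some class that is not effectively meagre. Boldface marks the entries left open in MT.

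| | Learning | Weak | Better-than-random |
|---|---|---|---|
| Extrapolators | No / Yes | Yes / Yes | Yes / Yes |
| Learners by enumeration | No / No | No / **Yes** | No / **Yes** |
| Total extrapolators | No / No | No / No | No / No |

| | Confident | Diffident | Diffident weak |
|---|---|---|---|
| Priors | No / No | No / Yes | Yes / Yes |
| Discrete priors | No / No | No / No | **Yes** / **Yes** |

Each of the two prices has a short explanation. A Bayesian who stays away from even odds can be rounded off to a machine that always halts. A Bayesian who never settles permanently on even odds can always be led to make a prediction and then be contradicted. The second observation yields infinitely many errors, but they may be very sparse. That is why the price in background knowledge is charged for learning and waived for weak learning.
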